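# LIFTING MONOTONE OPERATORS TO $L_p$ AND THE NEED FOR VISCOSITY TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every maximal monotone operator on a real separable Hilbert space lifts to an $m$-completely accretive operator on $L_p[0,1]$, simultaneously for all $1\le p<\infty$, whose resolvents agree with the original ones on a fixed Gaussian subspace. Metric projections lift to sunny nonexpansive retractions, and nonexpansive mappings lift to complete contractions. The Hilbert space counterexamples to norm convergence therefore occur in $L_p$, with everywhere defined, order-preserving mappings. For $1<p<\infty$ and $\sigma$-finite $\mu$, we then prove that the proximal point algorithm converges in norm for every $m$-completely accretive operator on $L_p(\mu)$ with a zero if and only if $\mu$ is purely atomic and its sufficiently small atoms have finite total mass. The same criterion holds for forward-backward splitting with uniformly averaged, completely contractive forward steps and step sizes bounded away from zero.

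**Keywords.** Completely accretive operator; Forward-backward method; Gaussian subspace; Sunny nonexpansive retraction; Viscosity method.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 47J25, 46E30.

## 1. Introduction

All vector spaces below are real, and operators are identified with their graphs. Recall that an operator $B$ on a Banach space $X$ is accretive when
$$\|u-v\|\le\|u-v+\lambda(u'-v')\|,\quad\forall (u,u'),(v,v')\in B,\ \lambda>0 .$$
It is $m$-accretive when, in addition, $I+\lambda B$ is onto for one, and hence for every, $\lambda>0$. Its resolvents $J^B_\lambda=(I+\lambda B)^{-1}$ are then nonexpansive. In a Hilbert space, the $m$-accretive operators are the maximal monotone ones. A retraction $\Pi$ of $X$ is sunny when $\Pi(\Pi x+t(x-\Pi x))=\Pi x$ for all $x\in X$ and $t\ge0$.

Let $\mu$ be a $\sigma$-finite measure. Following Bénilan and Crandall [1], we write $f\ll g$ when
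$$\int j(f)\,d\mu\le\int j(g)\,d\mu\quad\text{for every convex } j:\mathbb R\to[0,\infty)\text{ with }j(0)=0. \tag{1.1}$$
A mapping $T$ is a *complete contraction* when $Tf-Tg\ll f-g$ for all $f,g$. Such a mapping preserves order and is nonexpansive for every $L_p$ norm. An $m$-accretive operator $B$ on $L_p(\mu)$ is *$m$-completely accretive* when all its resolvents are complete contractions. This class contains standard examples of the theory, such as nonlinear diffusion operators of $p$-Laplace type and their analogues on graphs.

The basic method for solving $0\in Ax+Bx$ is the forward-backward iteration
$$x_{n+1}=J^B_{\lambda_n}(x_n-\lambda_nAx_n), \tag{1.2}$$
which is the proximal point algorithm when $A=0$. In 2012, López, Martín-Márquez, Wang and Xu [2] proved weak convergence theorems for (1.2) in uniformly convex and $q$-uniformly smooth spaces, and strong convergence theorems for an anchored variant. In 2019, Yang [3] used a viscosity term $\alpha_nf(x_n)$ to obtain norm convergence to a zero of $A+B$ that also solves a system of variational inequalities on a sunny nonexpansive retract. The model spaces for these results are the spaces $L_p$, $1<p<\infty$.

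The reason for adding such terms comes from Hilbert space, where norm convergence fails by the examples of Genel and Lindenstrauss [4], Baillon [5], Güler [6] and Hundal [7]; see also [8, 9]. These examples do not pass directly to the setting of [3], which requires resolvents and retractions defined on the whole space. For $p\ne2$, Kirszbraun's extension theorem fails in $L_p$, and no Euclidean plane is the range of a contractive projection [10]. One might also hope that complete accretivity restores norm convergence. Krengel and Lin [11] showed that the strong ergodic theorem can fail for order-preserving nonexpansive mappings in $L_1$ that do not increase the $L_\infty$ norm, but such mappings need not be complete contractions.

In this paper, we settle both points. Theorem 3.1 extends the resolvents, projections and nonexpansive mappings of Hilbert space from a Gaussian subspace of $L_p[0,1]$ to complete contractions of the same type. Every trajectory of a Hilbert space method assembled from these mappings is thus also a trajectory in $L_p$. Theorem 3.5 determines the measures for which viscosity is unnecessary within the completely accretive class. Corollary 3.6 shows that the viscosity term of [3] cannot be removed in any infinite-dimensional $L_p$ space, $1<p<\infty$, or in the corresponding Sobolev spaces.

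Several ingredients are borrowed. The lifting of *linear* contractions is classical second quantization [12]. Variational problems on Wiener space of the kind that arise below are studied in [13], and the test function argument for complete accretivity is standard [1]. Deforming a nonexpansive mapping in a doubled space is an idea of Alexander [14]. The heat exchange used in Theorem 3.5 is a classical device, which Komisarski [15] applied to conditional expectations. For products of conditional expectations on probability spaces, a dichotomy between atomic and nonatomic measures appears in [16]. To our knowledge, the nonlinear lifting and the criterion of Theorem 3.5 are new.

## 2. Preliminaries

We call a mapping $R:L_p(\mu)\to L_p(\mu)$ *firm* when
$$Rf-Rg\ll(1-\lambda)(Rf-Rg)+\lambda(f-g),\quad\forall f,g,\ \forall\lambda>0. \tag{2.1}$$
The case $\lambda=1$ shows that firm mappings are complete contractions.

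**Lemma 2.1** (cf. [1]). *Let $1\le p<\infty$.*

(a) *In (1.1), it suffices to use $j(t)=(\pm t-c)_+$ with $c>0$. If $\mu$ is finite, the relation $\ll$ is preserved under $L_1$ limits of both sides.*

(b) *The set $\{f\in L_p:f\ll g\}$ is closed and convex. Compositions and convex combinations of complete contractions are complete contractions.*

(c) *If $R$ is firm, then $B=\{(Rf,f-Rf):f\in L_p\}$ is $m$-completely accretive and $J_1^B=R$.*

(d) *If $S:L_p\to L_p$ is a complete contraction, then $I-S$ is $m$-completely accretive.*

*Proof.* Each $j$ in (1.1) is an increasing limit of nonnegative combinations of the Lipschitz functions in (a). This gives (a). Part (b) follows from convexity and Fatou's lemma, and (c) follows from the definitions. In (d), $I+\lambda(I-S)$ is onto by the contraction principle. If it sends $u,v$ to $f,g$, then
$$u-v=\tfrac1{1+\lambda}(f-g)+\tfrac\lambda{1+\lambda}(Su-Sv).$$
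Applying a function from (a), for which all integrals are finite, gives $u-v\ll f-g$. □

Hilbert norms are denoted by $|\cdot|$, and metric projections by $P_K$.

**Lemma 2.2** [17]. *In a Hilbert space, the following hold.*

(a) *An everywhere defined, Lipschitz, strongly monotone mapping is bijective.*

(b) *A maximal monotone operator is the subdifferential of a proper lower semicontinuous convex function if and only if it is cyclically monotone.*

(c) *If $A$ is maximal monotone, then $A_\varepsilon=(I-J^A_\varepsilon)/\varepsilon$ is monotone and Lipschitz. It is cyclically monotone when $A$ is.*

(d) *If $A$ is maximal monotone and has a zero, then $J_\lambda^Ax\to P_{A^{-1}(0)}x$ in norm as $\lambda\to\infty$.*

**Lemma 2.3** [18, Section 1.2]. *Let $V$ be a linear isometry from a separable Hilbert space $E$ into $L_2$ of a probability space, whose values are centered Gaussian variables generating the $\sigma$-algebra. Let $D$ be the Malliavin derivative. Its domain $\mathbb D^{1,2}$ is a Hilbert space for the norm $(\int u^2+\int|Du|^2)^{1/2}$. Moreover, $D1=0$, $DVh=h$, and*
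$$\int\langle h,Dv\rangle=\int (Vh)\,v,\qquad D(\psi(v))=\psi'(v)Dv$$
*for $h\in E$, $v\in\mathbb D^{1,2}$ and $\psi\in C^1(\mathbb R)$ with bounded derivative.*

**Lemma 2.4** [19]. *Let $\pi:Z\to Y$ be a measure-preserving mapping of standard probability spaces whose conditional measures are almost all nonatomic. Then there is an isomorphism modulo null sets from $Z$ onto $Y\times[0,1]$ whose first component is $\pi$.*

**Lemma 2.5.** *In $\ell_2$, each of the following can converge weakly without converging in norm:*

(a) *the iterates $(J_1^{\partial\varphi})^nx$, where $\varphi$ is proper, lower semicontinuous and convex and has a minimizer* [6, 8];

(b) *a trajectory of the semigroup generated by $-\partial\varphi$, for such a function $\varphi$* [5];

(c) *the iterates $(P_KP_L)^nx$, where $K,L$ are closed convex sets that intersect* [7];

(d) *the Cesàro means of $(J_1^A)^nx$, where $A$ is maximal monotone and has a zero* [9].

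**Lemma 2.6** [20]. *Let $X$ be $\ell_p$ or $\ell_p^d$, where $1<p<\infty$, and let $T:X\to X$ be nonexpansive with a fixed point. If $x_n-Tx_n\to0$ and $\lim\|x_n-z\|$ exists for every fixed point $z$, then $\{x_n\}$ converges weakly to a fixed point.*

**Lemma 2.7** [21]. *Suppose that $p\in[1,\infty)$ is not an even integer. Every linear isometry from a separable subspace of $L_p(\mu)$ into $L_p(\nu)$ extends to a linear contraction from $L_p(\mu)$ into $L_p(\nu)$.*

Indeed, Hardin's theorem extends the isometry to the range of a weighted conditional expectation, and one composes with this contractive projection.

The last two lemmas are needed for Theorem 3.5.

**Lemma 2.8.** *Let $1<p<\infty$. Suppose that $\mu$ is purely atomic and that, for some $\delta>0$, the atoms of mass less than $\delta$ have finite total mass. If $v_n\rightharpoonup0$ in $L_p(\mu)$, $\|v_{n+1}-v_n\|_p\to0$ and $v_{n+1}\ll v_n$, then $\|v_n\|_p\to0$.*

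*Proof.* For $c>0$, the finite numbers $\phi_n(c)=\int(|v_n|-c)_+$ decrease to a limit $\phi(c)$. Let $I_0$ be the set of atoms of mass less than $\delta$, and let $I_1$ be the set of remaining atoms. The sequence tends to zero pointwise and is bounded in $L_p$, so it tends to zero in $L_1(I_0)$. Hence
$$\int_{I_1}(|v_n|-c)_+\to\phi(c),\quad\forall c>0. \tag{2.2}$$

Fix $c>0$. The number of $i\in I_1$ with $|v_n(i)|\ge c/2$ is at most some integer $N$ independent of $n$. Divide $[c/2,c]$ into $N+1$ equal intervals. The interior $(a,b)$ of one of them contains no value $|v_n(i)|$, $i\in I_1$, for infinitely many $n$. Consider the tent function
$$\psi(t)=(t-a)_+-2\big(t-\tfrac{a+b}2\big)_++(t-b)_+ .$$
By (2.2), $\int_{I_1}\psi(|v_n|)$ converges. It vanishes infinitely often, so its limit is zero. The atoms in $I_1$ have mass at least $\delta$. Thus, for all large $n$, no value $|v_n(i)|$, $i\in I_1$, lies in the middle third of $(a,b)$.

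On the other hand,
$$\sup_{I_1}|v_{n+1}-v_n|\le\delta^{-1/p}\|v_{n+1}-v_n\|_p\to0 .$$
So, from some index $n_0$ on, none of these values can cross the middle third. Each tends to zero, and therefore $|v_n(i)|<c$ for all $i\in I_1$ and $n\ge n_0$. Thus $\phi(c)=0$. Dominated convergence now gives
$$\|v_n\|_p^p=p(p-1)\int_0^\infty c^{p-2}\phi_n(c)\,dc\to0. \qquad\square$$

**Lemma 2.9.** *Let $R_1,R_2,\dots$ be nonexpansive self-mappings of a Banach space with $R_k0=0$. Let $\Sigma_k=[z_k,z_k']$ be segments in the closed ball of radius $2$ about $0$. Assume that*

(a) *$R_k$ maps $\Sigma_k$ to the point $z_k'$;*

(b) *$R_l$ fixes $\Sigma_k$ pointwise whenever $l<k$;*

(c) *$\sum_k\|z_k'-z_{k+1}\|\le1/8$.*

*Then there are $\varepsilon_k>0$ with $\sum\varepsilon_k\le1$ and integers $n_1<n_2<\cdots$ such that $B=\sum_k\varepsilon_k(I-R_k)$ satisfies*
$$\|(J_1^B)^{n_k}z_1-z_k\|\le1/4,\quad\forall k.$$

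*Proof.* For any such weights, $I-B$ is nonexpansive, so $B$ is $m$-accretive. Write $J=J_1^B$. For $v\in\Sigma_k$, put
$$h_kv=z_k'+\frac{v-z_k'}{1+\varepsilon_k}\in\Sigma_k .$$
By (a) and (b), $(I+B)h_kv=v+\sum_{l>k}\varepsilon_l(I-R_l)h_kv$. Hence
$$\|Jv-h_kv\|\le\eta_k:=4\sum_{l>k}\varepsilon_l,\quad\forall v\in\Sigma_k. \tag{2.3}$$
Set $\varepsilon_1=1/2$. Given $\varepsilon_k$, choose $N_k\ge1$ with $\|h_k^{N_k}z_k-z_k'\|\le2^{-k-4}$. Then choose $\varepsilon_{k+1}\le\varepsilon_k/2$ with $8N_k\varepsilon_{k+1}\le2^{-k-4}$. Since $J$ is nonexpansive,
$$\|J^{N_k}z_k-z_k'\|\le N_k\eta_k+2^{-k-4}\le2^{-k-3}.$$
Adding these errors to those in (c) proves the claim with $n_k=\sum_{l<k}N_l$. □

## 3. Main results

Let $H=\ell_2$, let $\gamma$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$, and give $\Omega=\mathbb R^{\mathbb N}\times[0,1]$ the product of $\gamma$ and Lebesgue measure. This probability space is isomorphic to $[0,1]$. Define
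$$(Wh)(\omega,s)=\sum_ih_i\omega_i,\quad h\in H.$$
For $1\le p<\infty$, we have $\|Wh\|_p=c_p|h|$, where $c_p$ is the $L_p$ norm of a standard Gaussian variable.

**Theorem 3.1.** *The following statements hold, with objects that do not depend on $p\in[1,\infty)$.*

(i) *For every maximal monotone operator $A$ on $H$, there is an operator $\mathbf A$ on $L_1(\Omega)$ whose part $\mathbf A\cap(L_p\times L_p)$ is $m$-completely accretive in $L_p(\Omega)$ and which satisfies*
$$J_\lambda^{\mathbf A}W=WJ_\lambda^A,\quad\forall\lambda>0 .$$
*If $A$ is the subdifferential of a proper lower semicontinuous convex function, then so is the part of $\mathbf A$ in $L_2(\Omega)$.*

(ii) *For every nonempty closed convex set $K\subset H$, there is a complete contraction $\Pi$ of $L_1(\Omega)$ with $\Pi W=WP_K$ that restricts to a sunny nonexpansive retraction of $L_p(\Omega)$ onto a closed convex set.*

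(iii) *For every nonempty set $Q\subset H$ and every nonexpansive $T:Q\to H$, there is a complete contraction $\mathbf T$ of $L_1(\Omega)$ that maps $L_p(\Omega)$ into itself and satisfies $\mathbf TWx=WTx$ for all $x\in Q$.*

*Moreover, $J_\lambda^{\mathbf A}$, $\Pi$ and $\mathbf T$ preserve integrals.*

*Proof.* **Step 1. Regular operators.** Let $E$ and $V$ be as in Lemma 2.3, and let $M:E\to E$ be Lipschitz and strongly monotone. For $f\in L_2$, consider the problem of finding $u\in\mathbb D^{1,2}$ such that
$$\int uv+\int\langle M(Du),Dv\rangle=\int fv,\quad\forall v\in\mathbb D^{1,2}. \tag{3.1}$$
The left side defines a Lipschitz, strongly monotone mapping of $\mathbb D^{1,2}$. By Lemma 2.2(a), there is a unique solution $u=R_Mf$. Taking $v=1$ shows that $R_M$ preserves integrals.

If $x+Mx=h$, then Lemma 2.3 shows that $u=Vx$ solves (3.1) with $f=Vh$. Thus
$$R_MVh=VJ_1^Mh. \tag{3.2}$$

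Next, let $u=R_Mf$, $\tilde u=R_M\tilde f$, $w=u-\tilde u$ and $e=f-\tilde f$. Let $j\in C^2(\mathbb R)$ be convex with bounded second derivative. Subtracting the two equations and taking $v=j'(w)$ gives
$$\int(e-w)j'(w)=\int j''(w)\,\langle M(Du)-M(D\tilde u),Du-D\tilde u\rangle\ge0 .$$
By convexity, $\int j(w+\lambda(e-w))\ge\int j(w)$ for every $\lambda>0$. The functions $(\pm t-c)_+$ are uniform limits of such functions $j$, so $R_M$ is firm.

Finally, suppose that $M$ is cyclically monotone. For $f_1,\dots,f_m$, $f_{m+1}=f_1$ and $u_i=R_Mf_i$, equation (3.1) yields
$$\sum_{i=1}^m\int(f_i-u_i)(u_{i+1}-u_i)=\int\sum_{i=1}^m\langle M(Du_i),Du_{i+1}-Du_i\rangle\le0. \tag{3.3}$$

**Step 2. Passage to the limit.** Let $A$ be maximal monotone on $H$. Put $E=\mathbb R\oplus H$, with basis $e_0,e_1,\dots$, and let $A'=0\oplus A$ and $J=J_1^{A'}$. Apply Step 1 to
$$M_n=A'_{1/n}+\tfrac1nI,$$
and write $R_n=R_{M_n}$. We have
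$$J_1^{M_n}h\to Jh,\quad\forall h\in E. \tag{3.4}$$
Indeed, write $h=x+y$ with $(x,y)\in A'$, and put $x_n=x+y/n$. Then $A'_{1/n}x_n=y$, so $(I+M_n)x_n\to h$. As resolvents are nonexpansive, (3.4) follows.

Condition (2.1) is not a convex constraint on $R$, so we take limits of joint laws rather than weak limits. Choose a countable dense set $E_0\subset E$ that contains the basis and is invariant under $J$. Let $\mathcal T$ be the countable set of formal expressions generated from the symbols $1$ and $[h]$, $h\in E_0$, by the operations
$$\sigma+\tau,\qquad r\tau\ \ (r\in\mathbb Q),\qquad\max(\sigma,\tau),\qquad\mathsf R\tau .$$
Interpreting $[h]$ as $Vh$ and $\mathsf R$ as $R_n$ turns each $\tau\in\mathcal T$ into a random variable $\tau_n$.

Each $R_n$ is nonexpansive for the $L_4$ norm, and $\{R_n0\}$ is bounded in $L_4$ by (3.2) and (3.4). By induction on $\tau$, we get $\sup_n\|\tau_n\|_4<\infty$. The laws of $(\tau_n)_{\tau\in\mathcal T}$ on $\mathbb R^{\mathcal T}$ are therefore tight. Along a subsequence, they converge to a probability measure $\nu$. Denote the coordinate functions by $\hat\tau$. The fourth moment bounds imply that, along this subsequence,
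$$\int F(\tau^1_n,\dots,\tau^m_n)\to\int F(\hat\tau^1,\dots,\hat\tau^m)\,d\nu \tag{3.5}$$
for every continuous $F$ of at most quadratic growth.

By (3.5), $\hat1=1$ and the assignment $\tau\mapsto\hat\tau$ respects sums, rational multiples and maxima almost everywhere. The closure of $\{\hat\tau\}$ in $L_2(\nu)$ is thus a vector sublattice that contains the constants and generates the $\sigma$-algebra. Hence $\{\hat\tau\}$ is dense in $L_2(\nu)$ and in $L_1(\nu)$.

Set $R\hat\tau=\widehat{\mathsf R\tau}$. By (3.5) and Lemma 2.1(a), the inequalities (2.1) pass from $R_n$ to $R$. The case $\lambda=1$ shows that $R$ is well defined and nonexpansive for the $L_1$ and $L_2$ norms. It therefore extends to a firm mapping of $L_1(\nu)$. By (3.5) and density, $R$ preserves integrals, and it satisfies the inequality in (3.3) on $L_2(\nu)$ whenever $A$ is cyclically monotone.

The variables $\widehat{[h]}$ have the same joint law as the variables $Vh$. Thus $g_i=\widehat{[e_i]}$, $i\ge0$, are independent standard Gaussian variables, and $\widehat{[h]}=\hat Vh:=\sum_ih_ig_i$. By (3.2), (3.4) and (3.5),
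$$R\hat Vh=\hat VJh$$
for $h\in E_0$, and hence for all $h\in E$.

The conditional measures of $\nu$ given $(g_i)_{i\ge1}$ are almost all nonatomic, because $g_0$ is standard Gaussian under them. By Lemma 2.4, we may identify $(\mathbb R^{\mathcal T},\nu)$ with $\Omega$ so that $g_i=\omega_i$ for $i\ge1$. We have obtained a firm, integral-preserving mapping $R$ of $L_1(\Omega)$ such that
$$RW=WJ_1^A. \tag{3.6}$$

**Step 3. Proof of (i).** Put $\mathbf A=\{(Rf,f-Rf):f\in L_1\}$. Since $R0\in W(H)$, the complete contraction $R$ maps $L_p$ into itself. By Lemma 2.1(c), the part of $\mathbf A$ in $L_p$ is $m$-completely accretive.

If $(x,y)\in A$, then (3.6), applied to $x+y$, gives $(Wx,Wy)\in\mathbf A$. It follows that $J_\lambda^{\mathbf A}W=WJ_\lambda^A$ for every $\lambda>0$. All values of $\mathbf A$ have integral zero, so all its resolvents preserve integrals. The assertion about subdifferentials follows from (3.3) and Lemma 2.2(b).

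**Step 4. Proof of (ii).** Apply (i) to the normal cone of $K$, all of whose resolvents equal $P_K$. The zero set $Z$ of $\mathbf A$ in $L_2$ is closed and convex and contains $W(K)$. By Lemma 2.2(d), $J_\lambda^{\mathbf A}\to P_Z$ pointwise in the norm of $L_2$. Hence $P_Z$ is an integral-preserving complete contraction, and $P_ZW=WP_K$.

Let $\Pi$ be its continuous extension to $L_1$. The identities stating that $P_Z$ is a sunny retraction extend by continuity. The range of $\Pi$ is the $L_1$ closure of $Z$, which is convex. Since $\Pi0\in W(H)$, the mapping $\Pi$ leaves each $L_p$ invariant. This proves (ii).

**Step 5. Proof of (iii).** Identify $H\oplus H$ with $H$ through $(x,y)\mapsto(x_1,y_1,x_2,y_2,\dots)$. Fix $N\ge2$, and put $t=\pi/(2N)$, $\rho=\cos t$, $\xi_k=\cos kt$ and $\zeta_k=\sin kt$. Define
$$F_kx=\rho^k(\xi_kx,\zeta_kTx),\quad x\in Q,\ 0\le k\le N .$$
For $x,x'\in Q$, write $d_k=F_kx-F_kx'$. Since $\xi_k\xi_{k+1}+\zeta_k\zeta_{k+1}=\rho$, we obtain, for $k<N$,
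$$\langle d_k-d_{k+1},d_{k+1}\rangle=\rho^{2k+1}\xi_{k+1}(\xi_k-\rho\xi_{k+1})\big(|x-x'|^2-|Tx-Tx'|^2\big)\ge0 .$$
Thus $\{(F_{k+1}x,F_kx-F_{k+1}x):x\in Q\}$ is monotone. Extend it to a maximal monotone operator, and let $S_k$ be the resolvent with parameter $1$ of a lift given by (i). Then
$$S_kWF_kx=WF_{k+1}x,\quad\forall x\in Q .$$

Define linear mappings of $L_1(\Omega)$ by
$$U_1f(\omega,s)=\int_0^1f((\omega_1,\omega_3,\dots),s')\,ds',$$
$$U_2f(\omega,s)=\iint f((\omega_1',\omega_1,\omega_2',\omega_2,\dots),s')\,d\gamma(\omega')\,ds' .$$
They preserve integrals and, by Jensen's inequality, are complete contractions. Also, $U_1Wx=W(x,0)$ and $U_2W(0,y)=Wy$. Therefore $\mathbf T_N=U_2S_{N-1}\cdots S_0U_1$ is an integral-preserving complete contraction with
$$\mathbf T_NWx=\big(\cos\tfrac\pi{2N}\big)^N\,WTx\to WTx,\quad\forall x\in Q .$$

Comparison with one point of $W(Q)$ shows that $\{\mathbf T_Nf\}$ is bounded in $L_2$ for every $f\in L_2$. Let $\mathbf Tf$ be its weak limit along a fixed free ultrafilter. The sets in Lemma 2.1(b) are weakly closed, so $\mathbf T$ is a complete contraction. It preserves integrals and satisfies $\mathbf TW=WT$ on $Q$. Its continuous extension to $L_1$ maps one point of $L_p$ into $L_p$, and hence leaves $L_p$ invariant. This completes the proof. □

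Since $W/c_p$ is a linear isometry, an iteration formed from the mappings in Theorem 3.1 by compositions and linear combinations has the same behavior on $W(H)$ as on $H$. In particular, we obtain the following.

**Corollary 3.2.** *On $[0,1]$, each of the following can converge weakly in every $L_p$, $1\le p<\infty$, while converging in norm in none of them:*

(a) *the proximal point iterates, with step $1$, of an $m$-completely accretive operator that has a zero and is a subdifferential in $L_2$;*

(b) *a semigroup trajectory of such an operator;*

(c) *the alternating iterates of two completely contractive sunny retractions whose ranges intersect;*

(d) *the Cesàro means of an orbit of an integral-preserving complete contraction with a fixed point.*

*Proof.* Apply Theorem 3.1 to the examples in Lemma 2.5. For (b), use the exponential formula, which expresses the semigroup as $\lim_n(J_{t/n})^n$. □

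Theorem 3.1(iii) also gives an extension theorem of Kirszbraun type that does not mention Gaussian variables.

**Corollary 3.3.** *Suppose that $p\in[1,\infty)$ is not an even integer, and let $E\subset L_p(\mu)$ be a subspace isometric to a separable Hilbert space. Every nonexpansive mapping from a nonempty subset of $E$ into $E$ extends to a nonexpansive self-mapping of $L_p(\mu)$.*

*Proof.* Let $T$ be the mapping, and choose a linear isometry $U:E\to W(H)\subset L_p(\Omega)$. By Lemma 2.7, $U$ and $U^{-1}:U(E)\to E$ extend to linear contractions $U'$ and $U''$ between the two $L_p$ spaces. By Theorem 3.1(iii), $UTU^{-1}$ extends to a nonexpansive self-mapping $\mathbf T$ of $L_p(\Omega)$. Then $U''\mathbf TU'$ extends $T$. □

**Remark 3.4.** If $A:H\to H$ is $a$-cocoercive, then $T=I-2aA$ is nonexpansive, and $\mathbf A=(I-\mathbf T)/(2a)$ is a single-valued lift of $A$. The forward step $I-\lambda\mathbf A$ is a complete contraction for $0\le\lambda\le2a$, so forward-backward trajectories are reproduced as well. We do not claim that this lift is inverse strongly accretive of order $q$ in the sense of [3].

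We now determine when complete accretivity makes viscosity unnecessary.

**Theorem 3.5.** *Let $\mu$ be $\sigma$-finite and $1<p<\infty$. The following are equivalent.*

(i) *The measure $\mu$ is purely atomic and, for some $\delta>0$, its atoms of mass less than $\delta$ have finite total mass.*

(ii) *Let $B$ be $m$-completely accretive in $L_p(\mu)$, and let $A:L_p(\mu)\to L_p(\mu)$ be such that $I-\theta A$ is a complete contraction for some $\theta>0$. If $(A+B)^{-1}(0)\ne\emptyset$ and $0<\inf\lambda_n\le\sup\lambda_n<\theta$, then every sequence (1.2) converges in norm to a zero of $A+B$.*

(iii) *For every $m$-completely accretive operator $B$ in $L_p(\mu)$ with a zero and every $x\in L_p(\mu)$, the sequence $\{(J_1^B)^nx\}$ converges in norm.*

*Proof.* **(i) implies (ii).** Put $S=I-\theta A$ and $s_n=\lambda_n/\theta$. For a zero $z$ of $A+B$, set
$$a_n=x_n-z,\qquad b_n=Sx_n-Sz,\qquad d_n=(1-s_n)a_n+s_nb_n .$$
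The mapping $J^B_{\lambda_n}(I-\lambda_nA)$ is a complete contraction that fixes $z$. Hence $a_{n+1}\ll a_n$, and $\|a_n\|$ converges. Accretivity of $B$ gives
$$\|a_{n+1}\|\le\big\|\tfrac12(a_{n+1}+d_n)\big\|\le\|d_n\|\le\|a_n\|,$$
and we also have $\|b_n\|\le\|a_n\|$. The numbers $s_n$ stay in a compact subinterval of $(0,1)$. By uniform convexity, $a_n-b_n\to0$ and $a_{n+1}-d_n\to0$. Thus $x_{n+1}-x_n\to0$. Since $A$ is Lipschitz,
$$e_n:=\frac{x_n-x_{n+1}}{\lambda_n}+Ax_{n+1}-Ax_n\to0,\qquad e_n\in(A+B)x_{n+1}.$$

The nonexpansive mapping $T=J_\theta^BS$ has fixed point set $(A+B)^{-1}(0)$. From $x_{n+1}=J_\theta^B(Sx_{n+1}+\theta e_n)$, we get $x_n-Tx_n\to0$. As $\mu$ is purely atomic, Lemma 2.6 shows that $\{x_n\}$ converges weakly to a zero $z$. Lemma 2.8, applied to $x_n-z$, gives norm convergence.

**(ii) implies (iii).** Take $A=0$, $\theta=2$ and $\lambda_n=1$.

**(iii) implies (i).** We construct a counterexample in each of the two cases in which (i) fails.

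*Case 1. The measure $\mu$ is not purely atomic.* Choose a nonatomic set $G$ of finite positive measure and a measurable mapping $\pi:G\to\Omega$ that carries the normalized measure of $G$ to that of $\Omega$. Put $Uf=(f\circ\pi)1_G$. Let $P:L_p(\mu)\to L_p(\Omega)$ be restriction to $G$ followed by conditional expectation given $\pi$. Then $PU=I$, $UPf\ll f$, and $U$ preserves the relation $\ll$.

Let $R$ be the firm mapping in (3.6) for the operator of Lemma 2.5(a), and put $R'=URP$. For $w=R'f-R'g$ and $\lambda>0$, firmness of $R$ gives
$$w\ll UP\big((1-\lambda)w+\lambda(f-g)\big)\ll(1-\lambda)w+\lambda(f-g).$$
Thus $R'$ is firm. By Lemma 2.1(c), it is the resolvent of an $m$-completely accretive operator. Since $R'U=UR$, it has a fixed point and an orbit that does not converge in norm.

*Case 2. The measure $\mu$ is purely atomic and, for every $\delta>0$, the atoms of mass less than $\delta$ have infinite total mass.* Choose $1\ge\delta_1\ge\delta_2\ge\cdots>0$ with
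$$\sum_k(15\delta_k^{1/3})^{1/p}\le1/8 .$$
There are disjoint finite sets $G_k$ of atoms such that each atom of $G_k$ has mass less than $\delta_k$ and $1\le\mu(G_k)<1+\delta_k$.

For distinct atoms $i,j$, let $E_{ij}$ replace the values at $i$ and $j$ by their $\mu$-weighted mean and leave all other values unchanged. Put
$$R_{ij}f=\begin{cases}E_{ij}f,&f(i)\ge f(j),\\ f,&f(i)\le f(j).\end{cases}$$
The difference $R_{ij}f-R_{ij}g$ is a convex combination of $f-g$ and $E_{ij}(f-g)$. Hence $R_{ij}$ is a complete contraction, and it fixes $0$.

In stage $k$, we start from $1_{G_k}$ and apply the mappings $R_{ij}$, $(i,j)\in G_k\times G_{k+1}$, in lexicographic order. Number the atoms within each of the two sets, and let their masses be $a_1,\dots,a_m$ and $b_1,\dots,b_r$. Take independent exponential variables $\chi_l,\chi_l'$ of mean $1$, and put
$$Y_i=\sum_{l\le i}a_l\chi_l,\qquad Y_j'=\sum_{l\le j}b_l\chi_l',\qquad\vartheta_{ij}=\mathbb P(Y_i>Y_j').$$
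Then $\vartheta_{i0}=1$ and $\vartheta_{0j}=0$ for $i,j\ge1$. Comparing the last summands and using the lack of memory of the exponential law, we get
$$\vartheta_{ij}=\frac{a_i\vartheta_{i,j-1}+b_j\vartheta_{i-1,j}}{a_i+b_j}.$$
Clearly $\vartheta_{i-1,j}\le\vartheta_{ij}\le\vartheta_{i,j-1}$. By induction, the values at $i$ and $j$ are $\vartheta_{i,j-1}$ and $\vartheta_{i-1,j}$ just before $R_{ij}$ is applied, and both equal $\vartheta_{ij}$ afterwards.

During stage $k$, the values on $G_k$ therefore decrease and those on $G_{k+1}$ increase. Once $R_{ij}$ has been applied, the inequality $f(i)\le f(j)$ persists for the rest of the stage. It also holds in every later stage, where the functions are nonnegative and vanish on $G_k$.

Let $f_k$ be the function at the end of stage $k$, and write $\delta=\delta_k$. The variance of $Y_i-Y_r'$ is at most $4\delta$. If $a_1+\dots+a_i\le1-\delta^{1/3}$, Chebyshev's inequality gives $\vartheta_{ir}\le4\delta^{1/3}$. The other atoms of $G_k$ have total mass at most $\delta^{1/3}+2\delta$. Hence $\int_{G_k}f_k\le7\delta^{1/3}$. Since $0\le f_k\le1$ and $\int f_k=\mu(G_k)$,
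$$\|f_k-1_{G_{k+1}}\|_p^p\le\|f_k-1_{G_{k+1}}\|_1=2\int_{G_k}f_k+\mu(G_{k+1})-\mu(G_k)\le15\delta_k^{1/3}. \tag{3.7}$$

List the operations of all stages consecutively as $R_1,R_2,\dots$. Let $z_l$ be the function to which $R_l$ is applied, and put $z_l'=R_lz_l$. These functions have norm at most $2$. Condition (a) of Lemma 2.9 follows from the definition of $R_{ij}$, and (b) follows from the persistence of the inequalities $f(i)\le f(j)$. Within a stage $z_l'=z_{l+1}$, so (c) follows from (3.7).

The operator $B$ given by Lemma 2.9 vanishes at $0$, and $I-B$ is a complete contraction. By Lemma 2.1(d), $B$ is $m$-completely accretive. Its proximal point sequence from $1_{G_1}$ comes within $1/4$ of every $1_{G_k}$. These indicators have mutual distances greater than $1$, so the sequence does not converge in norm. This completes the proof. □

Thus the completely accretive problems of Theorem 3.5(ii) need no viscosity for counting measure, whereas they can need it for atoms of masses $1,\frac12,\frac13,\dots$. The two $L_p$ spaces are isometric, and this gives our last result.

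**Corollary 3.6.** *Let $1<p<\infty$, and let $X$ be a closed subspace of an $L_p$ space that contains infinitely many disjointly supported nonzero functions. This includes every infinite-dimensional $L_p$ space, and every Sobolev space $W^{m,p}$ on a nonempty open subset of $\mathbb R^d$ with the norm $(\sum_{|\alpha|\le m}\|\partial^\alpha u\|_p^p)^{1/p}$. For each of the following methods, there is a Lipschitz $m$-accretive operator $B:X\to X$ with $B0=0$ for which some orbit does not converge in norm:*

(a) *the proximal point algorithm with step $1$;*

(b) *the method of* [3, Theorem 3.1] *with $\alpha_n=0$, $C=X$, $A=A_1=A_2=0$, $\lambda_n=1$ and $\beta_n=\gamma_n=\delta_n=t_n=\frac12$.*

*Proof.* Let $\mu_0$ have atoms of masses $1/i$, $i\ge1$. Case 2 above proves (a) in $L_p(\mu_0)$, with an operator $B=I-S$, where $S$ is nonexpansive.

With $J=J_1^B$, the method in (b) iterates the nonexpansive mapping
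$$\Gamma x=\tfrac12x+\tfrac12Jy,\quad\text{where }y=\tfrac12x+\tfrac12J\big(\tfrac12x+\tfrac12y\big).$$
In the notation of Lemma 2.9, take $x\in\Sigma_k$ and replace $J$ by $h_k$ in these equations. The resulting points $y^0$ and $\Gamma_kx$ lie in $\Sigma_k$. The mapping $\Gamma_k$ is a homothety with center $z_k'$, whose ratio is less than $1$ and depends only on $\varepsilon_k$. By (2.3),
$$\|y-y^0\|\le\tfrac14\|y-y^0\|+\tfrac12\eta_k,$$
and hence $\|\Gamma x-\Gamma_kx\|\le\eta_k$. The rest of the proof of Lemma 2.9 applies with $\Gamma,\Gamma_k$ in place of $J,h_k$. This proves (b) in $L_p(\mu_0)$.

Finally, the closed span of a disjoint sequence of nonzero functions is isometric to $\ell_p$ and is the range of a contractive projection. So there are a linear isometry $U:L_p(\mu_0)\to X$ and a linear contraction $P:X\to L_p(\mu_0)$ with $PU=I$. The operator $B'=I-USP$ is Lipschitz and $m$-accretive on $X$, vanishes at $0$, and satisfies $J_1^{B'}U=UJ_1^B$. Both examples therefore pass to $X$. □
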